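# Exact smallness thresholds for perturbed mixed quasi-equilibrium problems on cones in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a strongly monotone equilibrium problem of modulus 1 on a closed convex cone $K$ in a Hilbert space. It contains a friction-type term $\phi(x,y)$ that is linear in $x$, convex and subadditive in $y$ for $x\in K$, and bounded in absolute value by $\gamma\|x\|\|y\|$. The convergence theorem of Rahaman, Pang, Ishtyak and Ahmad uses the smallness condition $\gamma<1$ for such a term. We show that the correct condition depends on the cone.

For every nonzero $K$, the threshold for unique solvability, and for convergence of the basic auxiliary principle iteration, is the reciprocal of the generating constant of $K$. Existence has a threshold of its own, which equals 1 under a Banach–Saks-type condition on $K$. It is 1 on the positive cone of $\ell^2$ but $1/\sqrt2$ on that of $L^2(0,1)$. On the cone $\{\|x'\|_q\le x_0\}$ in $\mathbb R\times\ell^2$ it is $0$ for $1\le q<2$, $1/\sqrt2$ for $q=2$, and $1$ for $q>2$.

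**MSC:** 47J20; 49J40; 47H10; 46B40; 65K15

**Keywords:** quasi-equilibrium problem; auxiliary principle; smallness condition; generating cone; nonexistence

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] contains variational inequalities as a special case. Frictional contact adds a non-differentiable term $\phi(x,y)-\phi(x,x)$, whose first argument is the unknown. Such terms are often treated by the auxiliary principle technique of Glowinski *et al.* [2]. In the work of Noor [3], Huang and Deng [4] and Ding *et al.* [5], $\phi$ is bounded, linear in its first argument, and convex and subadditive in its second.

In 2017, Rahaman *et al.* [6] used these hypotheses for a quadratically perturbed system of quasi-equilibrium-like problems. When the coupling terms and the auxiliary kernel vanish, and the perturbation tends to zero, their convergence condition becomes $\gamma<\varrho$. Here $\gamma$ is the bound of $\phi$ and $\varrho$ is the modulus of strong monotonicity.

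Two other approaches are closely related. Sofonea and Matei [7] obtain unique solvability from the four-point estimate
$$\phi(x,y')-\phi(x,y)+\phi(x',y)-\phi(x',y')\le\beta\|x-x'\|\|y-y'\|,\qquad\beta<\varrho;$$
see [8] for a recent use of such smallness conditions. Motreanu and Sofonea [9] obtain existence from hypotheses that include a weak continuity property of $\phi$. For the different class of moving-set quasi-variational inequalities, Wachsmuth [10] found sharp uniqueness thresholds, which depend on the condition number of the operator. To our knowledge, sharp thresholds in terms of the bound $\gamma$ and the constraint set have not been determined.

In this article we study these thresholds on closed convex cones, with $\varrho=1$. First, we prove existence for all $\gamma<1$ on cones with a Banach–Saks-type property, assuming neither a four-point estimate nor weak continuity of $\phi$.

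Next, we show that on every nonzero cone the threshold for unique solvability, and for convergence of the auxiliary iteration with zero kernel, is $1/\Lambda(K)$. The generating constant $\Lambda(K)$ is classical in ordered Banach spaces, through the work of Grosberg, Krein, Andô [11] and Ellis; see the overview in [12]. It follows that $\gamma<1$ is the right convergence condition only for subspaces and half-subspaces. We also give a planar counterexample to the convergence assertion of [6, Theorem 4.1].

Finally, using a theorem of Lin and Sternfeld [13], we construct problems without solutions. They determine the existence threshold exactly for pointwise cone constraints in $L^2(0,1)$, for infinite-dimensional circular cones, and for the $q$-norm cones in $\mathbb R\times\ell^2$ with $q\le2$. For $q<2$, no positive bound on $\phi$ guarantees a solution.

## 2 Preliminaries and statement of the problem

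Let $H$ be a real Hilbert space and $K\ne\{0\}$ a closed convex cone. Put $K^*=\{u:\langle u,x\rangle\ge0\ \forall x\in K\}$, and let $P_D$ denote the metric projection onto a closed convex set $D$. For $\alpha\ge0$, consider the problem of finding $x\in K$ such that
$$F(x,y)+\phi(x,y)-\phi(x,x)+\alpha\|y-x\|^2\ge0,\qquad\forall y\in K.\tag{1}$$
The following two assumptions are in force throughout.

**Assumption (F)** The bifunction $F:K\times K\to\mathbb R$ vanishes on the diagonal. It is convex and lower semicontinuous in the second argument, upper semicontinuous on line segments in the first, and satisfies
$$F(x,y)+F(y,x)\le-\|x-y\|^2.$$

**Assumption (\*)** The mapping $\phi:H\times H\to\mathbb R$ satisfies:

(i) $\phi$ is linear in the first argument;

(ii) for $x\in K$, the function $\phi(x,\cdot)$ is convex and subadditive on $H$;

(iii) $|\phi(x,y)|\le\gamma\|x\|\|y\|$ for all $x,y\in H$.

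We then say that $\phi$ *has bound* $\gamma$. A general modulus $\varrho$ reduces to 1 on dividing (1) by $\varrho$.

**Remark 2.1** As in [6], condition (ii) concerns first arguments in $K$. If it were imposed for all $x\in H$, both $\phi(x,\cdot)$ and $-\phi(x,\cdot)$ would be subadditive. Then $\phi$ would be bilinear, and non-differentiable terms would be excluded. By (ii) and (iii),
$$|\phi(x,y)-\phi(x,y')|\le\gamma\|x\|\|y-y'\|,\qquad x\in K,\ y,y'\in H.\tag{2}$$

We use two special cases.

(i) The problem is in *operator form* if $F(x,y)=\langle Ax,y-x\rangle$, where $A:H\to H$ is Lipschitz and strongly monotone with modulus 1. For $Ax=x-p$ we write $F=F_p$.

(ii) Two copies of a problem in operator form make up an instance of the system in [6]. In the notation used there, take
$$f_i=I,\quad\eta_i(y,x)=y-x,\quad N_i(z,w)=\langle z,w\rangle,\quad A_i(x)=\{Ax\},\quad M_i=0,\quad T_i=S_i=B_i=\{0\}.\tag{3}$$

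**Definition 2.1** The thresholds $\gamma_{\rm ex}(K)$, $\gamma_{\rm un}(K)$ and $\gamma_{\rm it}(K)$ are the suprema of those $\gamma\ge0$ such that, for every $F$ and every $\phi$ with bound $\gamma$, respectively:

- problem (1) has a solution;
- problem (1) has exactly one solution;
- Algorithm 4.1 below converges in norm from every starting point.

**Definition 2.2** For $w\in K-K$ and $u\in K^*$, set
$$\nu(w)=\inf(\|a\|+\|b\|),\qquad\nu_u(w)=\inf\langle u,a+b\rangle,$$
where both infima are over $a,b\in K$ with $w=a-b$. Both are seminorms on $K-K$. The *generating constant* of $K$ is
$$\Lambda(K)=\sup\{\nu(w):w\in K-K,\ \|w\|=1\}\in[1,\infty].$$

**Definition 2.3** The cone $K$ has *property* (S) if the following holds. For every $u\in K^*$, every weakly convergent sequence $x_n\rightharpoonup x$ in $K$, and every $\varepsilon>0$, there is a set $J$ of $N\ge1/\varepsilon$ indices, $N$ finite, such that
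$$\mathbb E\,\nu_u\Big(\sum_{j\in J}\omega_j(x_j-x)\Big)\le\varepsilon\sqrt N.$$
Here the $\omega_j$ are independent uniform signs. In particular, (S) holds if $\nu_u(x_n-x)\to0$ for all such $u$ and $(x_n)$.

We need two known results.

**Theorem 2.1** ([1]; [14, Lemma 2.12]) *Let $G$ satisfy Assumption (F), with its last inequality weakened to $G(x,y)+G(y,x)\le0$. Then some $t\in K$ satisfies $G(t,y)+\langle t,y-t\rangle\ge0$ for all $y\in K$.*

**Theorem 2.2** (Lin–Sternfeld [13]) *Every noncompact closed convex subset $Z$ of a Banach space admits a Lipschitz mapping $T:Z\to Z$ with $\inf_{z\in Z}\|z-Tz\|>0$.*

## 3 The auxiliary problem and an existence result

Given $x\in K$, the auxiliary problem is to find $t\in K$ such that
$$F(t,y)+\phi(x,y)-\phi(x,t)+\alpha\|y-t\|^2\ge0,\qquad\forall y\in K.\tag{4}$$

**Lemma 3.1** *Problem (4) has a unique solution $Rx$, independent of $\alpha\ge0$. The mapping $R:K\to K$ is continuous, its fixed points are the solutions of (1), and*
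$$\|Rx-Rx'\|^2\le\phi(x-x',Rx')-\phi(x-x',Rx),\qquad\|Rx-R0\|\le\gamma\|x\|.\tag{5}$$

*Proof* Replace $y$ in (4) by $t+\lambda(y-t)$, use convexity, divide by $\lambda$, and let $\lambda\downarrow0$. This gives (4) with $\alpha=0$. The converse implication is immediate.

For existence, apply Theorem 2.1 to
$$G(t,y)=F(t,y)-\langle t,y-t\rangle+\phi(x,y)-\phi(x,t).$$
Let $t,t'$ be solutions for $x,x'$. Test each inequality with the other solution and add. This gives the first estimate in (5), and hence uniqueness. The second estimate follows from the first with $x'=0$, by (2). Finally,
$$\|Rx-Rx'\|^2\le\gamma\|x-x'\|(\|Rx\|+\|Rx'\|),$$
and $R$ is bounded on bounded sets, so $R$ is continuous. □

Thus the perturbation does not enlarge the solution set, in contrast with [6, Remark 2.1]. We take $\alpha=0$ unless stated otherwise.

All three thresholds are at most 1. Indeed, take $F=F_p$ with $0\ne p\in K$ and $\phi(x,y)=-\langle x,y\rangle$. Then (1) fails at $y=x+p$, so $R$ has no fixed point and no convergent orbit.

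The next lemma is the main step towards existence. A four-point estimate with constant $\gamma$ may fail, but under (S) an asymptotic substitute holds.

**Lemma 3.2** *Suppose $K$ has property (S). Let $x_n\rightharpoonup x$ and $t_n\rightharpoonup t$ in $K$, with $\|x_n-x\|\to\xi$ and $\|t_n-t\|\to\tau$. Then*
$$\limsup_n\,[\phi(x_n,t)-\phi(x_n,t_n)]\le\gamma\xi\tau.$$

*Proof* Put $w_n=x_n-x$, $v_n=t_n-t$, $\psi_n=\phi(x_n,\cdot)$ and $\psi=\phi(x,\cdot)$. The functions $\psi_n,\psi$ are convex and $L$-Lipschitz, where $L=\gamma\sup_n\|x_n\|$. Suppose that $\psi_n(t)-\psi_n(t_n)\ge c>0$ along a subsequence. We must show that $c\le\gamma\xi\tau$.

Fix $\xi'>\xi$ and $\tau'>\tau$. Since $w_n$ and $v_n$ are weakly null, a further subsequence makes $\sum_{i\ne j}(|\langle w_i,w_j\rangle|+|\langle v_i,v_j\rangle|)$ as small as we wish. We may therefore assume that, for all finitely supported $(a_j)$,
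$$\Big\|\sum a_jw_j\Big\|\le\xi'\|a\|_2,\qquad\Big\|\sum a_jv_j\Big\|\le\tau'\|a\|_2.\tag{6}$$

Define $u,m\in H$ by $\langle u\pm m,\cdot\rangle=\phi(\cdot,\pm t)$. Subadditivity gives $u\in K^*$. Fix $\sigma\in(0,1)$ and $\varepsilon>0$. Take $J,N$ from property (S), applied to the present subsequence, and set
$$s=\frac{\sigma}{\sqrt N},\qquad W=\sum_{j\in J}\omega_jw_j,\qquad V=s\sum_{j\in J}\omega_jv_j.$$
Then $\|W\|\le\xi'\sqrt N$ and $\|V\|\le\sigma\tau'$. We estimate $\mathbb E\,\phi(W,t+V)$ from both sides.

*Lower estimate.* If $W=a-b$ with $a,b\in K$, subadditivity gives
$$\phi(W,t+V)\ge\phi(W,V)-\phi(a,-t)-\phi(b,t)=\phi(W,V)+\langle m,W\rangle-\langle u,a+b\rangle.$$
Optimize over $a,b$ and use $\mathbb EW=0$ to obtain
$$\mathbb E\,\phi(W,t+V)\ge-(\gamma\xi'\tau'\sigma+\varepsilon)\sqrt N.\tag{7}$$

*Upper estimate.* By linearity,
$$\phi(W,t+V)=\sum_{j\in J}\omega_j\psi_j(t+V)-\sum_{j\in J}\omega_j\psi(t+V).$$
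Fix $j$ and all signs except $\omega_j$. Put $V_j=V-s\omega_jv_j$ and $k(r)=\psi_j(t+V_j+rv_j)$. By (6), $\|V_j\|$ and $\|V_j-sv_j\|$ are at most $\sigma\tau'$. Hence $k(1)-k(-s)\le-c+2L\sigma\tau'$. Since $k$ is convex,
$$\mathbb E_{\omega_j}[\omega_j\psi_j(t+V)]=\frac{k(s)-k(-s)}2\le\frac{s}{1+s}(-c+2L\sigma\tau').$$

For the second sum we use the subgradient argument familiar from the convex Poincaré inequality [15]. For each choice of signs, select $\zeta\in\partial\psi(t+V)$, so that $\|\zeta\|\le L$. Then
$$-\mathbb E[\omega_j\psi(t+V)]=\mathbb E\big[\mathbf 1_{\{\omega_j=-1\}}\big(\psi(t+V)-\psi(t+V+2sv_j)\big)\big]\le2s\,\mathbb E|\langle\zeta,v_j\rangle|.$$
By (6), $\sum_{j\in J}|\langle\zeta,v_j\rangle|\le L\tau'\sqrt N$. Summing both estimates over $j$ gives
$$\mathbb E\,\phi(W,t+V)\le\frac{\sigma\sqrt N}{1+s}(-c+2L\sigma\tau')+2\sigma L\tau'.\tag{8}$$

Combine (7) and (8), divide by $\sigma\sqrt N$, and let $\varepsilon\to0$, so that $N\to\infty$. This yields $c\le\gamma\xi'\tau'+2L\sigma\tau'$. Now let $\sigma\to0$, $\xi'\downarrow\xi$ and $\tau'\downarrow\tau$. □

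**Theorem 3.1** *If $K$ has property (S) and $\gamma<1$, the solution set of (1) is nonempty and norm compact. In particular, $\gamma_{\rm ex}(K)=1$.*

*Proof* Suppose that $x_n\rightharpoonup x$ and $t_n=Rx_n\rightharpoonup t$, with limits $\xi,\tau$ as in Lemma 3.2. Strong monotonicity and (4) give
$$\|t_n-t\|^2\le-F(t,t_n)+\phi(x_n,t)-\phi(x_n,t_n).$$
Since $F(t,\cdot)$ is weakly lower semicontinuous, Lemma 3.2 implies
$$\tau\le\gamma\xi.\tag{9}$$

The rest is a standard Galerkin argument. By (5), $R$ preserves $\{x\in K:\|x\|\le\|R0\|/(1-\gamma)\}$, and this set contains all solutions. Put $E_0=\{0\}$ and $E_{k+1}=\overline{\operatorname{conv}}(E_k\cup RE_k)$. Then $D=\overline{\bigcup_kE_k}$ is bounded, closed, convex, separable and $R$-invariant.

Let $D_n$ be the convex hull of the first $n$ terms of a dense sequence in $D$. Brouwer's theorem gives $x_n\in D_n$ with $x_n=P_{D_n}t_n$, where $t_n=Rx_n$. For $y\in D$ we have $P_{D_n}y\to y$, so the projection inequality gives
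$$\limsup_n\langle x_n-t_n,x_n-y\rangle\le0.\tag{10}$$

Pass to a subsequence along which $x,t\in D$ and $\xi,\tau$ exist. Taking $y=x$ in (10) gives $\xi^2\le\xi\tau$. With (9), this forces $\xi=\tau=0$, and so $t=Rx$. Taking $y=t$ in (10) gives $x=t$.

For a weakly convergent sequence of solutions, (9) reads $\xi\le\gamma\xi$ along subsequences. Hence the closed, bounded solution set is compact. □

## 4 The iterative algorithm and its convergence threshold

The following is the algorithm of [6] for problem (1), with auxiliary kernel $g=0$.

**Iterative Algorithm 4.1** Choose $x^0\in K$ and set $x^{n+1}=Rx^n$ for $n\ge0$.

**Theorem 4.1** *For every closed convex cone $K\ne\{0\}$,*
$$\gamma_{\rm un}(K)=\gamma_{\rm it}(K)=1/\Lambda(K),$$
*where $1/\infty=0$. More precisely, write $\Lambda=\Lambda(K)$.*

(i) *If $\gamma<1/\Lambda$, then (1) has a unique solution $x^*$, and $\|x^n-x^*\|\le(\gamma\Lambda)^n\|x^0-x^*\|$.*

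(ii) *Let $1/\Lambda<\gamma<1$ and $\sigma\in\{-1,1\}$. There are orthonormal vectors $e,v$, a number $\delta>0$, a point $p$, and a term $\phi$ with bound $\gamma$, such that for $F=F_p$ and $|r|<\delta$,*
$$e+rv\in K,\qquad R(e+rv)=e-\sigma rv.$$
*Thus $\sigma=-1$ gives a segment of solutions, and $\sigma=1$ gives orbits of period two.*

*Proof* (i) Write $x-x'=a-b$ with $a,b\in K$, and apply (2) to $a$ and $b$ in (5). This gives
$$\|Rx-Rx'\|\le\gamma\,\nu(x-x')\le\gamma\Lambda\|x-x'\|.$$
Banach's contraction principle applies.

(ii) *Step 1: choice of $e$ and $v$.* Choose $w\in K-K$ with $\|w\|<\gamma\nu(w)$. By weak compactness, $\nu(w)=\|a\|+\|b\|$ for some decomposition $w=a-b$ in $K$. Both $a$ and $b$ are nonzero, because $\nu(w)>\|w\|$.

Let $\hat a,\hat b$ be their normalizations and $\mu=\min\{\|a\|,\|b\|\}$. From
$$w=\mu(\hat a-\hat b)+(\|a\|-\mu)\hat a-(\|b\|-\mu)\hat b$$
we get $\nu(w)\le\mu\,\nu(\hat a-\hat b)+\nu(w)-2\mu$. Hence $\nu(\hat a-\hat b)\ge2$. The orthogonal decomposition
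$$w=\tfrac12(\|a\|+\|b\|)(\hat a-\hat b)+\tfrac12(\|a\|-\|b\|)(\hat a+\hat b)$$
gives $\|\hat a-\hat b\|<2\gamma<2$.

Consequently $\hat a+\hat b$ and $\hat a-\hat b$ are nonzero. Their normalizations $e$ and $v$ are orthonormal, $\nu(v)>1/\gamma$, and $e+rv\in K$ for small $|r|$.

*Step 2: a separating functional.* Let $B$ be the closed unit ball of $H$. The set $\{\nu\le1\}$ is the convex hull of $K\cap B$ and $-(K\cap B)$, so it is weakly compact. It does not contain $\gamma v$. Separation gives $\ell\in H$ such that
$$|\langle\ell,x\rangle|\le\|x\|\quad(x\in K),\qquad\lambda:=\langle\ell,v\rangle>1/\gamma.$$
Put $m_\pm=P_K(\pm\ell)$. Then $m_\pm\mp\ell\in K^*$. Also $\|m_\pm\|^2=\pm\langle\ell,m_\pm\rangle$, so $\|m_\pm\|\le1$.

*Step 3: the term $\phi$.* For $y\in H$, write $s=\sigma\langle y,v\rangle$ and $t=\langle y,e\rangle$. Define
$$h_\delta(y)=s\ell+(s-\delta t)_+(m_+-\ell)+(-s-\delta t)_+(m_-+\ell),\qquad\phi(x,y)=\lambda^{-1}\langle x,h_\delta(y)\rangle.$$
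For $x\in K$, both positive parts have nonnegative coefficients. Thus $\phi(x,\cdot)$ is convex and subadditive. Since $h_0(y)=s_+m_++(-s)_+m_-$, we have
$$\|h_\delta(y)\|\le\big(1+2\delta(1+\|\ell\|)\big)\|y\|.$$
Choose $\delta>0$ so small that $\phi$ has bound $\gamma$ and $e\pm\delta v\in K$.

Set $p=e+\sigma\lambda^{-1}\langle e,\ell\rangle v$, and let $x=e+rv$ with $|r|<\delta$. On the open convex set $\{y:|s|<\delta t\}$, the function $\phi(x,\cdot)$ is linear, with gradient
$$\sigma\lambda^{-1}\langle x,\ell\rangle v=p-(e-\sigma rv).\tag{11}$$
The point $e-\sigma rv$ belongs to this set and to $K$. By the subgradient inequality, it solves (4). This proves (ii).

The threshold formula follows from (i), (ii) and the upper bound 1. □

**Corollary 4.1** *We have $\gamma_{\rm un}(K)=\gamma_{\rm it}(K)=1$ if and only if $K$ is a closed subspace or a closed half-space of a closed subspace.*

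*Proof* The infimum defining $\nu$ is attained. By the equality case of the triangle inequality, $\Lambda(K)=1$ therefore holds exactly when $K-K=K\cup(-K)$. Subspaces and their half-spaces have this property.

Conversely, this property makes $V=K\cup(-K)$ a closed subspace. If $K\ne V$, some nonzero $\ell\in V$ is nonnegative on $K$. Every $x\in V$ with $\langle\ell,x\rangle>0$ then lies in $K$, so $K$ is a half-space of $V$. □

**Example 4.1** On $K=\mathbb R^2_+$, take $F=F_p$ with $p=(4,4)$, and
$$\phi(x,y)=\frac{x_1}2\max\Big\{y_1-y_2,-\frac{y_1+y_2}2\Big\}+\frac{x_2}2\max\Big\{y_2-y_1,-\frac{y_1+y_2}2\Big\}.$$
The squares of the two maxima sum to at most $(y_1-y_2)^2+\frac12(y_1+y_2)^2\le2\|y\|^2$. Thus $\phi$ has bound $1/\sqrt2$. Near $(5,3)$ and $(3,5)$ in the second argument, $\phi(x,y)=\frac12(x_1-x_2)(y_1-y_2)$. Hence
$$R(5,3)=(3,5),\qquad R(3,5)=(5,3).$$

Now use the data (3) on the compact sets $K_i=D_i=[0,6]^2$, with $\phi_i=\phi$, $g_i=0$ and $\rho_i=\varrho_i=\beta_i=\kappa_i=1$, in the notation of [6]. Set $\varepsilon_i$, $\alpha_i$ and all Lipschitz constants of the zero mappings equal to $0.01$. The hypotheses of [6, Theorem 4.1] hold. The coercivity condition is vacuous, and both left sides of its condition (18) are below $0.77$.

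The uniqueness argument of Lemma 3.1 applies on the square too. So, started at $(5,3)$, both blocks of the algorithm alternate between the two points above, and the convergence assertion fails. The proof in [6] applies subadditivity with first argument $x_1^n-x_1^{n-1}$, which need not belong to $K_1$.

## 5 Nonexistence and exact existence thresholds

Call $Z\subset K$ *neutral* for $\phi$ if, for some $p\in H$,
$$G(x,y):=\langle x-p,y-x\rangle+\phi(x,y)-\phi(x,x)=0,\qquad\forall x,y\in Z.$$

**Lemma 5.1** *Suppose $\phi$ has bound $\gamma$ and a bounded, closed, convex, noncompact neutral set $Z$. For every $\gamma'>\gamma$, there is a problem in operator form with no solution, whose friction term is a positive multiple of $\phi$ with bound $\gamma'$.*

*Proof* By Theorem 2.2, there is an $L$-Lipschitz mapping $T:Z\to Z$ with $\|z-Tz\|\ge d>0$. Choose $\varepsilon>0$ with $\varepsilon L<1$ and $\gamma\le(1-\varepsilon L)\gamma'$. With $P=P_Z$ and $M>1+\gamma$, put
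$$Ax=x-p+M(x-Px)+\varepsilon(Px-TPx).$$
Both $P$ and $I-P$ are monotone. Thus $A$ is Lipschitz and strongly monotone with modulus $1-\varepsilon L$.

Suppose $x\in K$ satisfies $\langle Ax,y-x\rangle+\phi(x,y)-\phi(x,x)\ge0$ for all $y\in K$, and put $z=Px$. Taking $y=z$ and using (2), we get
$$M\|x-z\|\le\|x-p\|+\gamma\|x\|+\varepsilon\operatorname{diam}Z\le C+(1+\gamma)\|x-z\|,$$
where $C$ is independent of $M$ and $x$. Hence $\|x-z\|\le C/(M-1-\gamma)$.

Next take $y=Tz$. The projection inequality gives $\langle x-z,Tz-x\rangle\le0$. Also $G(z,Tz)=0$, and $G(\cdot,y)$ is Lipschitz on bounded subsets of $K$, uniformly for $y\in Z$. Therefore, for $M\ge2+\gamma$,
$$0\le G(x,Tz)+\varepsilon\langle z-Tz,Tz-x\rangle\le C'\|x-z\|-\varepsilon d^2,$$
where $C'$ is independent of $M$ and $x$. This is impossible for large $M$. Divide $A$ and $\phi$ by $1-\varepsilon L$ to finish. □

**Theorem 5.1** *Let $C\ne\{0\}$ be a closed convex cone in a separable Hilbert space $X$, and let*
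$$K=\{x\in L^2(0,1;X):x(s)\in C\ \text{a.e.}\}.$$
*Then $\gamma_{\rm ex}(K)=1/\Lambda(K)$.*

*Proof* Theorem 4.1 gives $1/\Lambda(K)\le\gamma_{\rm ex}(K)\le1$, so assume that $\Lambda(K)>1$. Let $1/\Lambda(K)<\gamma<1$, and take the term $\phi$ constructed in Theorem 4.1(ii) with $\sigma=-1$. By (11), the segment $Z_0=\{e+rv:|r|\le\delta/2\}$ is neutral.

On $L^2(0,1;H)$, with cone $\mathcal K=L^2(0,1;K)$, define
$$\Phi(x,y)=\int_0^1\phi(x(s),y(s))\,ds.$$
This term satisfies Assumption (\*) with bound $\gamma$, by the Cauchy–Schwarz inequality. The set $L^2(0,1;Z_0)$ is bounded, closed, convex and neutral. It is noncompact, since it contains $e+\frac\delta2r_nv$ for every Rademacher function $r_n$. Lemma 5.1 gives $\gamma_{\rm ex}(\mathcal K)\le\gamma$.

Finally, $\mathcal K=L^2((0,1)^2;C)$. A measure isomorphism between the square and the interval induces a unitary operator carrying $\mathcal K$ onto $K$. Hence $\gamma_{\rm ex}(K)\le\gamma$. □

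For norm cones, we need to truncate a linear mapping while preserving convexity, at almost the least possible cost.

**Lemma 5.2** *Let $E$ be a Hilbert space and $0<\varepsilon<1$. There are continuous mappings $a:E\to\mathbb R$ and $Q:E\to E$, and constants $\bar a\in[1,1+3\varepsilon]$ and $C$, such that:*

(i) *$a+\langle n,Q\rangle$ is convex whenever $n\in E$ and $\|n\|\le1$;*

(ii) *$a(w)=0$ and $Q(w)=-w$ for $\|w\|\le1$;*

(iii) *$|a(w)-\bar a\|w\||+\|Q(w)\|\le C$ for all $w$.*

*Proof* Write $\rho=\|w\|$ and define
$$k(\rho)=\int_0^\rho\min\{1,\varepsilon^2\log_+s\}\,ds,\qquad b(\rho)=k(\rho)/\rho,\qquad b(0)=0.$$
Then $k''\ge0$, and
$$0\le\rho b'(\rho)=\frac1\rho\int_0^\rho sk''(s)\,ds\le\varepsilon^2.$$
For large $\rho$ we have $k=\rho-C_0$ and $b'=C_0/\rho^2$, with a constant $C_0$. In particular, $b$ increases from 0 to 1.

Define $c$ by $c(0)=c'(0)=0$ and $c''=\rho(b')^2/\varepsilon$. Since $c''\le\varepsilon b'$, we have $0\le c'\le\varepsilon$. Since $\int_0^\infty\rho c''\,d\rho<\infty$, the function $c(\rho)-c'(\infty)\rho$ is bounded. Put
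$$a(w)=k(\rho)+c(\rho)+2\varepsilon(\rho-1)_+,\qquad Q(w)=(b(\rho)-1)w.$$
Properties (ii) and (iii) hold with $\bar a=1+c'(\infty)+2\varepsilon$.

For (i), it suffices to treat $f(w)=a(w)+b(\rho)\langle n,w\rangle$, which vanishes for $\rho\le1$. Let $\rho>1$ and $\rho\ne\exp(\varepsilon^{-2})$. Decompose $n$ and a direction $\zeta$ into radial components $n_1,\zeta_1$ and components $n_\perp,\zeta_\perp$ orthogonal to $w$. With primes denoting radial derivatives, the identity $k''=\rho b''+2b'$ gives
$$D^2f(w)[\zeta,\zeta]=(a''+n_1k'')\zeta_1^2+\Big(\frac{a'}\rho+n_1b'\Big)\|\zeta_\perp\|^2+2b'\zeta_1\langle n_\perp,\zeta_\perp\rangle.$$
The first coefficient is at least $\rho(b')^2/\varepsilon$. The second is at least $(2\varepsilon-\varepsilon^2)/\rho\ge\varepsilon/\rho$. Their product is at least $(b')^2$, so the form is nonnegative.

On every line, $f$ is thus piecewise $C^2$ with nonnegative second derivative. Its derivative jumps only upwards, because $f-2\varepsilon(\rho-1)_+$ is $C^1$. Hence $f$ is convex. □

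**Theorem 5.2** *Let $H=\mathbb R\times\ell^2$, with points $x=(x_0,x')$. Let $\Pi$ be the orthogonal projection onto a closed subspace $E\subset\ell^2$, and let $r>0$. Suppose that:*

(i) *$r\|\Pi x'\|\le x_0$ for all $x\in K$;*

(ii) *$\{w\in E:(1,w)\in K\}$ contains $0$ and a bounded sequence with no convergent subsequence.*

*Then $\gamma_{\rm ex}(K)\le(1+r^2)^{-1/2}$. Moreover, for every $\gamma>1/r$ there is an unsolvable problem in operator form, with bound $\gamma$, in which $\phi(x,\cdot)$ is a seminorm for each $x\in K$.*

*Proof* Take $a,Q,\bar a,C$ from Lemma 5.2. For $(t,w)\in\mathbb R\times E$ with $t\ne0$, put
$$\hat a(t,w)=|t|\big(a(w/t)+C\big),\qquad\hat Q(t,w)=|t|\,Q(w/t).$$
Set $\hat a(0,w)=\bar a\|w\|$ and $\hat Q(0,w)=0$. For $\|n\|\le1$, the function $f_n=\hat a+\langle n,\hat Q\rangle$ is absolutely homogeneous and satisfies
$$\bar a\|w\|\le f_n(t,w)\le\bar a\|w\|+2C|t|.$$
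In particular, it is continuous.

On $\{t\ge0\}$ it is convex, being the perspective of a convex function. By symmetry it is convex on $\{t\le0\}$. Along a line crossing $\{t=0\}$, it touches the convex minorant $\bar a\|w\|$ at the crossing point. Its left derivative there is therefore at most its right derivative. Hence $f_n$ is convex, and so it is a seminorm.

For $0<\beta\le1/r$ and $\delta>0$, define
$$\phi(x,y)=\beta\big[x_0\,\hat a(\delta y_0,\Pi y')+r\langle\Pi x',\hat Q(\delta y_0,\Pi y')\rangle\big]-(1-\beta r)\langle\Pi x',\Pi y'\rangle.$$
Let $x\in K$. If $x_0>0$, the bracket equals $x_0f_n(\delta y_0,\Pi y')$, where $n=r\Pi x'/x_0$ has norm at most 1. If $x_0=0$, the bracket vanishes. Thus $\phi(x,\cdot)$ is a seminorm plus a linear functional. Comparison with the same formula at $\delta=0$ shows that Assumption (\*) holds with bound
$$\sqrt{\beta^2\bar a^2+(1-\beta r)^2}+\beta(2+r)C\delta.\tag{12}$$

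The set $Z=\{(1,w)\in K:w\in E,\ \|w\|\le\delta\}$ is bounded, closed and convex. It is noncompact, by (ii) and scaling. For $x,y\in Z$, Lemma 5.2(ii) gives
$$\phi(x,y)=\beta C\delta-\langle x',y'\rangle.$$
Hence $Z$ is neutral, with $p=(1,0)$, and Lemma 5.1 applies.

Choose first $\varepsilon$ and then $\delta$ small. For $\beta=r/(1+r^2)$, the bound (12) is arbitrarily close to $(1+r^2)^{-1/2}$. For $\beta=1/r$, it is arbitrarily close to $1/r$, and the linear part vanishes. □

We can now match the upper and lower bounds. In $\mathbb R\times\ell^2$, let
$$C_\theta=\{x:\|x'\|_2\le x_0\tan\theta\},\qquad K_q=\{x:\|x'\|_q\le x_0\},$$
where $0<\theta<\pi/2$ and $1\le q\le\infty$. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be nonempty, bounded and open, and give $H_0^1(\Omega)$ the norm $\|\nabla x\|_{L^2}$.

**Theorem 5.3** *The thresholds have the following values.*

| Cone | $\gamma_{\rm un}=\gamma_{\rm it}$ | $\gamma_{\rm ex}$ |
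|---|---|---|
| $\ell^2_+$ and $H_0^1(\Omega)_+$ | $1/\sqrt2$ | $1$ |
| $L^2(0,1)_+$ | $1/\sqrt2$ | $1/\sqrt2$ |
| $C_\theta$ | $\sin\theta$ | $\sin\theta$ |
| $K_q$, $1\le q<2$ | $0$ | $0$ |
| $K_2$ | $1/\sqrt2$ | $1/\sqrt2$ |
| $K_q$, $2<q\le\infty$ | $1/\sqrt2$ | $1$ |

*For $1\le q<2$ and every $\gamma>0$, nonexistence on $K_q$ occurs in operator form, with $\phi(x,\cdot)$ a seminorm for all $x\in K_q$.*

*Proof* We use Theorem 4.1 throughout. If $K-K=H$ and $m,m'\in K^*$ are unit vectors, then
$$\Lambda(K)\ge\|m-m'\|.\tag{13}$$
Indeed, $m-m'=a-b$ with $a,b\in K$ implies $\|m-m'\|^2\le\langle m,a\rangle+\langle m',b\rangle\le\|a\|+\|b\|$.

*The three positive cones.* In each space, $\|w^+\|^2+\|w^-\|^2=\|w\|^2$, so $\Lambda\le\sqrt2$. In $\ell^2$ and $L^2$, equality follows from (13) with disjointly supported vectors.

In $H_0^1(\Omega)$, consider the functionals that average over balls shrinking to a point of $\Omega$. They converge on $C_c^\infty(\Omega)$. Their norms tend to infinity, because point evaluation is unbounded for $d\ge2$. Their normalized Riesz representatives $m_n\in K^*$ are therefore weakly null. Thus $\|m_1-m_n\|\to\sqrt2$, and $\Lambda=\sqrt2$ again.

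In $\ell^2$, and in $H_0^1(\Omega)$ by Rellich's theorem, $w_n\rightharpoonup0$ implies $|w_n|\rightharpoonup0$. Hence $\nu_u(w_n)\le\langle u,|w_n|\rangle\to0$, and Theorem 3.1 applies. Theorem 5.1 covers $L^2(0,1)_+$.

*The circular cones.* Let $w\notin C_\theta\cup(-C_\theta)$ and $n=w'/\|w'\|$. Then
$$w=\lambda(\cos\theta,n\sin\theta)-\mu(\cos\theta,-n\sin\theta),$$
where $\lambda+\mu=\|w'\|/\sin\theta$ and $\lambda-\mu=w_0/\cos\theta$. Both coefficients are nonnegative, so $\Lambda(C_\theta)\le1/\sin\theta$. Theorem 5.2 with $E=\ell^2$ and $r=\cot\theta$ now gives
$$\sin\theta\le\gamma_{\rm un}(C_\theta)\le\gamma_{\rm ex}(C_\theta)\le\sin\theta.$$
This includes $K_2=C_{\pi/4}$.

*The case $q<2$.* Partition the coordinates into blocks $B_k$ of size $N$. Let $E$ be the closed span of the orthonormal vectors $f_k=N^{-1/2}\mathbf 1_{B_k}$, and put $r=N^{1/q-1/2}$. Hölder's inequality gives
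$$r\|\Pi x'\|_2\le\Big(\sum_k\|x'\mathbf 1_{B_k}\|_q^2\Big)^{1/2}\le\|x'\|_q.$$
Also $(1,f_k/r)\in K_q$ for every $k$. Theorem 5.2 applies, including its assertion about seminorms, and $r\to\infty$ as $N\to\infty$.

*The case $q>2$.* Since $K_q\supset K_2$ and $K_2-K_2=H$, we have $\Lambda(K_q)\le\sqrt2$. Equality follows from (13) with the vectors $(1,\pm e_1)/\sqrt2$.

For $w\in H$, put $m=(|w_0|+\|w'\|_q,0)$. Then $(m\pm w)/2\in K_q$, so
$$\nu_u(w)\le u_0(|w_0|+\|w'\|_q).$$
Let $w_n\rightharpoonup0$ with $\|w_n\|\le M$, and fix $N$. The gliding hump argument selects $N$ terms whose zeroth coordinates have absolute sum at most 1, and whose remaining parts are within total $\ell^2$-distance 1 of disjointly supported truncations. For all signs, their sum satisfies
$$\nu_u\Big(\sum_j\omega_jw_j\Big)\le u_0(2+MN^{1/q})=o(\sqrt N).$$
Thus $K_q$ has property (S), and Theorem 3.1 applies. □

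**Remark 5.1** Via (3), the unsolvable problems with $\gamma<1$ satisfy all hypotheses of [6, Theorem 4.1] other than the compact coercivity condition (viii) of [6, Theorem 3.1], provided the auxiliary constants are taken small. So the existence assertion there cannot hold without that condition, however small the positive bounds $\gamma_i$ are.

**Remark 5.2** On the three positive cones in Theorem 5.3, the loss of $\sqrt2$ requires terms that are not even in $y$. If $\phi(x,\cdot)$ is a seminorm for $x\in K$, the first right side in (5) is at most $\phi(|x-x'|,Rx-Rx')$. Then $R$ is $\gamma$-Lipschitz. On $K_q$ with $q<2$, evenness does not restore any positive threshold.

## 6 Conclusion

Under Assumptions (F) and (\*), the threshold for unique solvability and for convergence of the zero-kernel auxiliary iteration is $1/\Lambda(K)$ on every nonzero closed convex cone. The existence threshold lies between $1/\Lambda(K)$ and 1. It equals the upper value under property (S), and the lower value for pointwise constraints in $L^2(0,1)$ and for the circular cones $C_\theta$. As the cone varies, it takes every value in $[0,1]$.

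Like the condition in [6], these thresholds fix only the modulus of strong monotonicity. The operators in our nonexistence examples may have large Lipschitz constants. We have not found a formula for $\gamma_{\rm ex}(K)$ valid for all cones, and we do not claim that property (S) is necessary for it to equal 1.
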